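# Superconvergence of the state in regularized Poisson control problems: saturation and attainable rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the state can converge in the Tikhonov regularization of the Poisson control problem with constant, symmetric control bounds on a smooth domain of dimension $n=2,3$. For nonzero targets, the known estimates give at most order $1$ in the regularization parameter. We show that the best possible order is $2$. For bounded targets, the convergence exponents above $1$ are exactly $2$ and the numbers in $(1,1+n/4]$. For smooth targets in the plane, only $2,\frac32,\frac54,\frac76,\dots$ remain. Each of these is characterized in terms of the adjoint state and is attained by a polynomial target on the disc.

**Keywords:** optimal control problem, bang-bang control, Tikhonov regularization, saturation, superconvergence

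## 1 Introduction

This article is concerned with the problem

$$\begin{aligned}&\text{Minimize}\quad \tfrac12\|\mathcal Su-z\|_{L^2(\Omega)}^2\\ &\text{such that}\quad u\in L^2(\Omega)\quad\text{and}\quad -1\le u\le 1\ \text{ a.e. on }\Omega,\end{aligned}\tag{P}$$

where $y=\mathcal Su\in H_0^1(\Omega)$ solves $-\Delta y=u$. Other constant symmetric bounds reduce to this case by scaling. For $\alpha>0$, the Tikhonov regularization reads

$$\begin{aligned}&\text{Minimize}\quad \tfrac12\|\mathcal Su-z\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2\\ &\text{such that}\quad u\in L^2(\Omega)\quad\text{and}\quad -1\le u\le 1\ \text{ a.e. on }\Omega.\end{aligned}\tag{P$_\alpha$}$$

Both problems have unique solutions $u_\alpha$, $\alpha\ge0$, with states $y_\alpha=\mathcal Su_\alpha$ and adjoint states $p_\alpha=\mathcal S(z-y_\alpha)$.

The standard error estimates rest on the condition

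$$\mu(\epsilon):=|\{x\in\Omega:\ 0<|p_0(x)|<\epsilon\}|\le C\epsilon^\kappa,\tag{1}$$

which may be replaced by a source condition on part of $\Omega$. For a general class of operators, D. and G. Wachsmuth [8, Thm. 3] obtain

$$\|y_\alpha-y_0\|_{L^2(\Omega)}=O(\alpha^d),\qquad \|u_\alpha-u_0\|_{L^2(\Omega)}=O(\alpha^{d-1/2}),\tag{2}$$

where $d>1$ requires $\kappa>1$. Conversely, if both rates in (2) hold with $d>1$, then (1) holds with $\kappa=2d-1$ [8, Thm. 8]. For bang-bang solutions, von Daniels [2, Thm. 11] raised the exponent for the state to $\max\{\kappa,(\kappa+1)/2\}$. Semilinear equations are treated in [4,7].

For (P) with $z\ne0$, these results stop at order $1$. Indeed, we will see that (1) fails for $\kappa>1$ unless $p_0\equiv0$, and that (2) never holds with $d>1$. Order $1$ is also the limit for the state in unconstrained Tikhonov regularization, cf. [5].

In this work, we show that the state alone can converge faster, and we determine by how much. Put

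$$e(\alpha):=\|y_\alpha-y_0\|_{L^2(\Omega)},\qquad d^*:=\sup\{d:\ e(\alpha)=O(\alpha^d)\text{ for }\alpha\to0\}.$$

The answer depends on the set of critical zeros

$$K:=\{x\in\bar\Omega:\ p_0(x)=0,\ \nabla p_0(x)=0\}.$$

For a smooth domain of dimension $n\in\{2,3\}$ and $z\neq0$, we prove the following.

- One always has $e(\alpha)\ge c\,\alpha^2$ for small $\alpha$ (Theorem 7).
- Let $z$ be bounded. Then $d^*=2$ if $K=\emptyset$, and $d^*\le1+n/4$ otherwise. Every value in $(1,1+n/4]$ occurs (Theorems 10 and 13).
- Let $n=2$ and $z\in C^\infty(\bar\Omega)$. If $d^*>1$, then
$$d^*=2\qquad\text{or}\qquad d^*=1+\frac1{2k}\quad\text{with an integer }k\ge1.$$
The behavior of $p_0$ at $K$ decides whether $d^*>1$ and determines $k$. On the disc, each of these values is attained by a polynomial $z$ (Theorems 12 and 14).

The exponent $d^*$ does not record logarithmic factors. We do not classify the exponents $d^*\le1$, and we do not treat the $L^1$-term or the nonsymmetric bounds admitted in [8].

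### 1.1 Standing assumptions and notation

Throughout, $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded connected open set with $C^\infty$ boundary, and $0\ne z\in L^2(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, and $\nu$ for the inner unit normal. The space $V:=H^2(\Omega)\cap H^1_0(\Omega)$ embeds into $C(\bar\Omega)$. Positive constants $c,C$ do not depend on $\alpha$, which is always taken sufficiently small. We fix a smooth radial function $\zeta$ with $0\le\zeta\le1$, supported in the unit ball and equal to $1$ on the ball of radius $1/2$.

We use standard elliptic regularity [6, Chs. 6 and 9], namely the local Schauder estimates up to the boundary and the continuity of $\mathcal S:W^{j,q}(\Omega)\to W^{j+2,q}(\Omega)$ for $1<q<\infty$. Since $u_0$ is bounded, we get for all $q<\infty$ and $\theta<1$:

- if $z\in L^\infty(\Omega)$, then $p_0\in W^{2,q}(\Omega)\cap C^{1,\theta}(\bar\Omega)$;
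- if $z\in C^\infty(\bar\Omega)$, then $p_0\in W^{4,q}(\Omega)\cap C^{3,\theta}(\bar\Omega)$.

The set $K$ is only used for bounded $z$.

### 1.2 Optimality conditions

Let $\eta_\alpha:=(p_\alpha-p_0)/\alpha$. The solutions are characterized, among feasible controls, by

$$u_\alpha=\operatorname{proj}_{[-1,1]}\Big(\frac{p_0}{\alpha}+\eta_\alpha\Big),\qquad u_0=\operatorname{sign}p_0\ \text{ a.e. on }\{p_0\ne0\},\tag{3}$$

see [8, Sect. 1.2]. Moreover, $u_\alpha\to u_0$ in $L^2(\Omega)$ [2, Thm. 6]. From $p_\alpha-p_0=\mathcal S(y_0-y_\alpha)$ we obtain

$$\|\eta_\alpha\|_{L^\infty(\Omega)}\le C\,e(\alpha)/\alpha.\tag{4}$$

Replacing $z$ by $-z$ changes the sign of $p_0$ and leaves $e(\alpha)$ unchanged. We use this to normalize signs.

## 2 Sufficient conditions for superconvergence

### 2.1 Regular zeros

Let us introduce

$$\gamma(r):=\operatorname{sign}(r)(1-|r|)_+,\qquad \Lambda_\alpha(\varphi):=\int_\Omega\varphi\,\gamma(p_0/\alpha),$$

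$$E_\alpha:=\{x\in\Omega:\ |p_0(x)|<\alpha\},\qquad \omega:=(|\nabla p_0|^2+\alpha)^{1/2}.$$

The first part of the next lemma comes from [8, Lemma 7]. The second is the integration by parts familiar from oscillatory integrals. It uses that $\gamma$ has mean zero, which is due to the symmetry of the bounds.

**Lemma 1.** *Let $z\in L^\infty(\Omega)$. If $|\{p_0=0\}|=0$, then*

$$e(\alpha)\le C\sup\{|\Lambda_\alpha(\varphi)|:\ \varphi\in V,\ \|\varphi\|_{H^2}\le1\}.\tag{5}$$

*For every $\varphi\in H^1_0(\Omega)$, we have*

$$|\Lambda_\alpha(\varphi)|\le C\alpha\int_{E_\alpha}\Big(\frac{|\nabla\varphi|}{\omega}+(1+|D^2p_0|)\frac{|\varphi|}{\omega^2}\Big).\tag{6}$$

*Proof.* Let $\tilde u_\alpha:=\operatorname{proj}_{[-1,1]}(p_0/\alpha)$. Since the projection is monotone,

$$0\le(p_\alpha-p_0,u_\alpha-\tilde u_\alpha)=-e(\alpha)^2+(y_0-y_\alpha,\mathcal S(u_0-\tilde u_\alpha)).$$

Thus $e(\alpha)\le\|\mathcal S(u_0-\tilde u_\alpha)\|$. As $u_0-\tilde u_\alpha=\gamma(p_0/\alpha)$ a.e., (5) follows by duality.

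The function $\Gamma(r):=-\frac12(1-|r|)_+^2$ is a Lipschitz primitive of $\gamma$ supported in $[-1,1]$, and

$$\gamma(p_0/\alpha)=\frac{\alpha}{\omega^2}\Big(\nabla p_0\cdot\nabla[\Gamma(p_0/\alpha)]+\gamma(p_0/\alpha)\Big)\quad\text{a.e.}$$

We multiply by $\varphi$ and integrate the first term by parts. Since $|\operatorname{div}(\omega^{-2}\nabla p_0)|\le C\omega^{-2}|D^2p_0|$, this gives (6). □

Let $z$ be bounded, let $U$ be an open set containing $K$, and extend $p_0$ to a $C^1$ function on $\mathbb R^n$. The compact set $\{x\in\bar\Omega\setminus U:p_0(x)=0\}$ is covered by finitely many open cubes, on each of which some $|\partial_ip_0|$ is bounded away from zero. For small $\alpha$, these cubes cover $E_\alpha\setminus U$. In each cube, the segments parallel to the $x_i$-axis meet $E_\alpha$ in length at most $C\alpha$. Extending $f\in W^{1,1}(\Omega)$ and using $W^{1,1}\subset L^\infty$ on these segments, we find

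$$\omega\ge c\ \text{ on }E_\alpha\setminus U,\qquad\int_{E_\alpha\setminus U}|f|\le C\alpha\|f\|_{W^{1,1}(\Omega)}.\tag{7}$$

We insert this into (6), with $f=|\nabla\varphi|$ and $f=1$. If $p_0\in W^{2,q}(\Omega)$, $2\le q\le\infty$, Hölder's inequality yields

$$|\Lambda_\alpha(\varphi)|\le C\alpha^{2-1/q}\|\varphi\|_{H^2}\quad\text{for all }\varphi\in V\text{ vanishing on }U\cap\Omega.\tag{8}$$

**Theorem 2.** *Let $z\in L^\infty(\Omega)$ and $K=\emptyset$. Then $d^*\ge2$. If in addition $p_0\in W^{2,\infty}(\Omega)$, for instance if $z$ is Hölder continuous on $\bar\Omega$, then $e(\alpha)=O(\alpha^2)$.*

*Proof.* Take $U=\emptyset$. By (7), the zero set of $p_0$ is a null set. Now combine (5) and (8). □

The condition $K=\emptyset$ was used by Deckelnick and Hinze [3] to verify (1) with $\kappa=1$. It holds for $z=1+\mathcal S1$: here $u_0=1$ and $p_0=\mathcal S1$, and Hopf's lemma applies.

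### 2.2 The order of a critical zero on the boundary

In the rest of Section 2, let $n=2$ and $z\in C^\infty(\bar\Omega)$. Given $x_0\in K\cap\partial\Omega$, let $\sigma$ be the signed arc length on $\partial\Omega$ measured from $x_0$, and let $t:=\operatorname{dist}(x,\partial\Omega)$. Then $(\sigma,t)$ are smooth coordinates near $x_0$. We write $g(\sigma)$ for $\partial_\nu p_0$ and define the order

$$k(x_0):=\sup\{\lambda:\ g(\sigma)=O(|\sigma|^\lambda)\text{ for }\sigma\to0\}\in[1,\infty].$$

For $x_0\in K\cap\Omega$, we set $k(x_0):=1$.

Suppose that $k(x_0)>1$ and $D^2p_0(x_0)\ne0$. At $x_0$ we have $\partial_\sigma^2p_0=0$ and $\partial_\sigma\partial_tp_0=g'(0)=0$, so $\partial_t^2p_0(x_0)\neq0$. After normalizing the sign, there is $a>0$ with

$$g(\sigma)t+at^2\le p_0\le g(\sigma)t+2at^2\quad\text{near }x_0.\tag{9}$$

The jumps of $u_0$ limit the smoothness of $p_0$, so Taylor's formula does not show that $k(x_0)$ is an integer. By (9), however, these jumps lie in a thin cusp. We estimate their influence by a dyadic argument of the kind used for pointwise Schauder estimates.

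**Lemma 3.** *Let $x_0\in\partial\Omega$, $\lambda\ge1$, and let $\tau\in(0,2\lambda)$ be a non-integer. Let $\delta>0$, and let $v$ be measurable with $|v|\le2$ and $v=0$ outside $\{t\le\delta|x-x_0|^\lambda\}$. Then there is a polynomial $P$ of degree less than $\tau$, with coefficients bounded by $C\delta^2$, such that*

$$|\partial_\nu\mathcal S^2v(\sigma)-P(\sigma)|\le C\delta^2|\sigma|^\tau\quad\text{for all }\sigma.$$

*The constant $C$ is independent of $v$ and $\delta$.*

*Proof.* We first show that $\|\mathcal Sw\|_{L^\infty}\le Ch^2$ whenever $|w|\le2\chi_{\{t\le h\}}$. Only small $h$ need be considered. The function $\phi:=\mathcal S1$ is comparable to $t$, and $|\nabla\phi|\ge c$ near $\partial\Omega$. Choose $H=Ch$ with $\{t\le h\}\subset\{\phi<H\}$. Then $F:=H^2-(H-\phi)_+^2$ vanishes on $\partial\Omega$ and satisfies

$$-\Delta F=2(H-\phi)_++2|\nabla\phi|^2\chi_{\{\phi<H\}}\ge c|w|.$$

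The maximum principle gives $|\mathcal Sw|\le CF\le Ch^2$.

Let $r_j:=2^{-j}\operatorname{diam}\Omega$, $j\ge0$, and let $v_j$ be the restriction of $v$ to $\{r_{j+1}<|x-x_0|\le r_j\}$. With $M_j:=\delta^2r_j^{2\lambda}$, we get

$$\|\mathcal Sv_j\|_{L^\infty}+\|\mathcal S^2v_j\|_{C^1(\bar\Omega)}\le CM_j.$$

In $\Omega\cap B(x_0,r_{j+1})$, the function $\mathcal Sv_j$ is harmonic and $|\mathcal S^2v_j|\le CM_jr_j$. Both functions vanish on $\partial\Omega$. We rescale by $r_j$ and apply the boundary Schauder estimates, first to $\mathcal Sv_j$ and then to $\mathcal S^2v_j$. For $g_j:=\partial_\nu\mathcal S^2v_j$, this yields

$$|g_j^{(l)}(\sigma)|\le C_lM_jr_j^{-l}\qquad\text{for }|\sigma|\le cr_j,\ l\ge0.$$

Let $P_j$ be the Taylor polynomial of $g_j$ at $0$ of degree $N:=\lfloor\tau\rfloor$. Then $|g_j-P_j|$ is at most $CM_j(|\sigma|/r_j)^{N+1}$ for $|\sigma|\le cr_j$, and at most $CM_j(|\sigma|/r_j)^N$ otherwise. In both cases it is at most $CM_jr_j^{-\tau}|\sigma|^\tau$. Since $\sum_jM_jr_j^{-\tau}\le C\delta^2$, we can take $P:=\sum_jP_j$. □

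**Lemma 4.** *Let $x_0\in K\cap\partial\Omega$ with $D^2p_0(x_0)\ne0$ and $k:=k(x_0)<\infty$. Then $k$ is an integer, and $c|\sigma|^k\le|g(\sigma)|\le C|\sigma|^k$ near $\sigma=0$.*

*Proof.* If $g'(0)\ne0$, this holds with $k=1$. Otherwise $k\ge2$, because $g\in C^2$, and we may assume (9). Put $\lambda:=k-\frac14$. In a neighborhood $U$ of $x_0$, we have $u_0=1$ outside $\{t\le C|x-x_0|^\lambda\}$. Hence Lemma 3 applies to $v:=(1-u_0)\chi_U$ with a non-integer $\tau\in(k,2\lambda)$.

Since $u_0+v=1$ on $U\cap\Omega$, the function

$$p_0-\mathcal S^2v=\mathcal Sz-\mathcal S^2(u_0+v)$$

is $C^\infty$ up to the boundary near $x_0$. Therefore $g=P+O(|\sigma|^\tau)$ with a polynomial $P$ of degree less than $\tau$. As $k<\tau$, we have $P\neq0$, and the lowest-order term of $P$ must have degree $k$. □

### 2.3 Critical zeros in the plane

We will work with the following condition.

**Assumption 5.**

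1. **(interior points)** *Every $x\in K\cap\Omega$ satisfies $\det D^2p_0(x)<0$.*
2. **(boundary points)** *Every $x\in K\cap\partial\Omega$ satisfies $D^2p_0(x)\ne0$ and $k(x)<\infty$.*

**Theorem 6.** *Let $n=2$, $z\in C^\infty(\bar\Omega)$ and $K\ne\emptyset$, and let Assumption 5 hold. Then $K$ is finite, $k:=\max_{x\in K}k(x)$ is an integer, and $d^*\ge1+\frac1{2k}$.*

*Proof. Step 1: local structure.* Near each $x_0\in K$, we choose coordinates $(\sigma,t)$ centered at $x_0$ with $\partial_t^2p_0(x_0)\ne0$. At an interior point, we use the principal axes of the Hessian. At a boundary point, $\sigma$ is again arc length, but $t\ge0$ now runs along a fixed inward direction on which the Hessian form does not vanish.

With a suitable sign, the sections $f:=\pm p_0(\sigma,\cdot)$ satisfy $c\le f''\le C$ on a small coordinate rectangle. Extend each $f$ to $\mathbb R$ with the same bounds, and put $M=M(\sigma):=-\min f$. Integrating $(f'^2)'=2f'f''$ from the minimizer gives

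$$2c(f+M)\le f'^2\le2C(f+M).\tag{10}$$

We claim that $M(\sigma)\ge c|\sigma|^{2k(x_0)}$. At an interior point, this follows from $f(0)\le-c\sigma^2$. At a boundary point, we have $f(0)=0$, and $|f'(0)|\ge c|\sigma|^{k(x_0)}$ by Lemma 4, so it follows from (10).

In particular, all zeros of $f$ are simple if $\sigma\ne0$. For $\sigma=0$, the only zero is $t=0$. Thus $x_0$ is isolated in the compact set $K$. Hence $K$ is finite and $|\{p_0=0\}|=0$. By Lemma 4, $k$ is an integer.

*Step 2: two estimates on $E_\alpha$.* If $M\ge2\alpha$, then $f'^2\ge cM$ on $\{|f|<\alpha\}$, so this set has length at most $C\alpha M^{-1/2}$. If $M<2\alpha$, then $|f'|\le C\sqrt\alpha$ on this set, so its length is at most $C\sqrt\alpha$. In both cases,

$$\int_{\{|f|<\alpha\}}(f'^2+\alpha)^{-1/2}\,dt\le\frac{C\alpha}{M+\alpha}.$$

Together with (7), this yields

$$\int_{E_\alpha}\frac1\omega\le C\alpha+C\int_{-1}^1\frac{\alpha\,d\sigma}{|\sigma|^{2k}+\alpha}\le C\alpha^{1/(2k)}.\tag{11}$$

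Next, we show

$$\operatorname{dist}(x,K\cup\partial\Omega)\le C\omega(x)\quad\text{on }E_\alpha.\tag{12}$$

Away from $K$, this follows from (7). Near an interior point of $K$, it holds because the Hessian is invertible. Near a boundary point, $0=f(0)\ge f(t)-tf'(t)+ct^2/2$ gives $t\le C(|f'(t)|+\sqrt\alpha)$.

*Step 3: test functions vanishing on $K$.* Fix $2<s<\infty$, and let $\varphi\in W_0^{1,s}(\Omega)$ have norm at most $1$ and vanish on $K$. By Morrey's inequality, (12) and $\omega\ge\sqrt\alpha$,

$$\frac{|\varphi|}{\omega^2}\le C\omega^{-1-2/s}\le\frac{C\alpha^{-1/s}}{\omega}\quad\text{on }E_\alpha.$$

Hölder's inequality for the measure $\omega^{-1}dx$ gives

$$\int_{E_\alpha}\frac{|\nabla\varphi|}\omega\le\alpha^{-1/(2s)}\Big(\int_{E_\alpha}\frac1\omega\Big)^{1-1/s}.$$

From (6) and (11), we conclude

$$|\Lambda_\alpha(\varphi)|\le C\alpha^{1+\frac1{2k}-\frac1s}.\tag{13}$$

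*Step 4: general test functions.* Consider a point of $K\cap\Omega$, say $0$. Near it, $p_0(x)=x^\top A(x)x$ with

$$A(x):=\int_0^1(1-r)D^2p_0(rx)\,dr.$$

Since $p_0\in W^{4,s}$, we have $A\in W^{2,s}$. After a rotation, $A_{11}>0>\det A$ near $0$. As in the Morse lemma, put

$$\xi_1:=A_{11}^{1/2}x_1+A_{11}^{-1/2}A_{12}x_2,\qquad\xi_2:=(-\det A/A_{11})^{1/2}x_2.$$

Then $\xi$ is a local $C^1$ diffeomorphism of class $W^{2,s}$, and $p_0=\xi_1^2-\xi_2^2$.

For small fixed $\rho$, the function $\psi:=\zeta(\xi/\rho)|\det D\xi|$ belongs to $W^{1,s}_0(\Omega)$, is supported near $0$, and satisfies $\psi(0)\ne0$. For every $\alpha$,

$$\Lambda_\alpha(\psi)=\int\zeta(\xi/\rho)\,\gamma\big((\xi_1^2-\xi_2^2)/\alpha\big)\,d\xi=0,$$

because the integrand changes sign when $\xi_1$ and $\xi_2$ are exchanged. By subtracting multiples of these finitely many functions, we extend (13) to the whole unit ball of $W_0^{1,s}(\Omega)$. Since $V$ embeds into $W^{1,s}_0(\Omega)$ for every $s<\infty$, the claim follows from (5). □

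## 3 Necessary conditions for superconvergence

The lower bounds start from an observation that also underlies [2, Thm. 13]. By (3),

$$\|\eta_\alpha\|_{L^\infty}\le\tfrac14\quad\Longrightarrow\quad|u_0-u_\alpha|\ge\tfrac12\ \text{ a.e. on }\{0<|p_0|\le\alpha/4\}.\tag{14}$$

If $d^*>1$, then $\eta_\alpha\to0$ uniformly by (4), so (14) applies for all small $\alpha$.

If $p_0\equiv0$, then $y_0=z$, and hence $u_0\ne0$. In this case $|u_\alpha|\le|\eta_\alpha|$ and $u_\alpha\to u_0$, so (4) gives $e(\alpha)\ge c\alpha$. Thus $d^*>1$ implies $p_0\not\equiv0$.

### 3.1 Saturation

**Theorem 7.** *We have $e(\alpha)\ge c\alpha^2$ for all small $\alpha$. If $e(\alpha)=O(\alpha^d)$ with $d>1$, then*

$$\|u_\alpha-u_0\|\ge c\,\alpha^{1/2}\qquad\text{and}\qquad c\,\epsilon\le\mu(\epsilon)\le C\epsilon^{d-1}$$

*for all small $\alpha$ and $\epsilon$.*

*Proof.* We may assume $p_0\not\equiv0$. Let $D_\alpha:=\{x\in\Omega:\alpha/8<|p_0(x)|\le\alpha/4\}$. An extension of $p_0$ to $H^2(\mathbb R^n)$ is Lipschitz on almost every line parallel to the $x_1$-axis. Hence there are $\epsilon_0,L>0$ and a family of such lines of positive measure, each of which meets $\{x\in\Omega:|p_0(x)|>\epsilon_0\}$ and has Lipschitz constant at most $L$. As $p_0=0$ on $\partial\Omega$, each of these lines meets $D_\alpha$ in length at least $\alpha/(8L)$. Therefore

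$$|D_\alpha|\ge c\alpha.\tag{15}$$

If $\|\eta_\alpha\|_{L^\infty}>\frac14$, then $e(\alpha)\ge c\alpha$ by (4). Otherwise, (14) gives

$$\frac\alpha{16}|D_\alpha|\le\int_\Omega|p_0||u_0-u_\alpha|=(p_0,u_0-u_\alpha)=(z-y_0,y_0-y_\alpha)\le Ce(\alpha).$$

This proves $e(\alpha)\ge c\alpha^2$. If $e(\alpha)=O(\alpha^d)$ with $d>1$, it also gives $|D_\alpha|\le C\alpha^{d-1}$, and dyadic summation yields the upper bound for $\mu$. The two remaining lower bounds follow from (14) and (15). □

Thus (2) is impossible for $d>1$, and (15) excludes (1) with $\kappa>1$ whenever $p_0\not\equiv0$. Together with Theorem 2, this also shows that the rate of the control cannot be dropped from the hypotheses of [8, Thm. 8].

### 3.2 Necessity of $K=\emptyset$ for exponents above $1+n/4$

**Lemma 8.** *Let $d^*>1$. For all small $\alpha$ and all $\psi\in V$ with $\psi\ge0$,*

$$\frac12\int_{\{0<p_0\le\alpha/4\}}\psi-2\int_{\{p_0\le0\}}\psi\le\|\Delta\psi\|\,e(\alpha).\tag{16}$$

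*In particular, if $0<|p_0|\le\alpha/4$ on a ball of radius $\rho$ in $\Omega$, then $e(\alpha)\ge c\rho^{2+n/2}$, where $c$ depends only on $n$.*

*Proof.* We have $u_0-u_\alpha\ge0$ on $\{p_0>0\}$ and $u_0-u_\alpha\ge-2$ everywhere. By (14), the left-hand side of (16) is at most $(\psi,u_0-u_\alpha)=(-\Delta\psi,y_0-y_\alpha)$. For the second claim, we may assume $p_0>0$ on the ball $B(\bar x,\rho)$. Take $\psi=\zeta((\cdot-\bar x)/\rho)$, for which $\int\psi=c\rho^n$ and $\|\Delta\psi\|=C\rho^{n/2-2}$. □

Near a degenerate zero, $p_0$ may oscillate rapidly. The next lemma finds suitable balls in spite of this, by a point selection in the spirit of Ekeland's principle.

**Lemma 9.** *Let $d^*>1$ and $p_0\in C^{j,\theta}(\bar\Omega)$ with $j\in\{1,2\}$ and $0<\theta\le1$. If all derivatives of $p_0$ of orders $0,\dots,j$ vanish at some point of $\bar\Omega$, then*

$$d^*\le\frac{2+n/2}{j+\theta}.$$

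*Proof.* Put $m:=j+\theta$ and $f:=|p_0|^{1/m}$. The points at which these derivatives vanish form a nonempty closed proper subset of the connected set $\bar\Omega$. A relative boundary point $x_0$ of this subset is a limit of points with $f>0$. By Taylor's formula, $f(x)\le L|x-x_0|$ on $\bar\Omega$ for some $L$.

Take $\hat x$ near $x_0$ with $f(\hat x)>0$. Let $\bar x$ maximize $f(x)-2L|x-\hat x|$ over $\bar\Omega$, and put $\rho:=f(\bar x)$. Then $\rho>2L|\bar x-\hat x|$ and $\rho\le L|\bar x-\hat x|+L|\hat x-x_0|$. Together with the maximality of $\bar x$, this gives

$$0<\rho\le2L|\hat x-x_0|,\qquad f(x)\le\rho+2L|x-\bar x|\quad\text{on }\bar\Omega.$$

Hence $|p_0|\le C\rho^m$ on $\Omega\cap B(\bar x,\rho)$.

Let $T$ be the Taylor polynomial of $p_0$ at $\bar x$ of degree $j$. Since $|p_0-T|\le C|x-\bar x|^m$, we also have $|T|\le C\rho^m$ on $\Omega\cap B(\bar x,\rho)$. This set contains a ball of radius $c\rho$. By equivalence of norms on polynomials, $|\nabla T|\le C\rho^{m-1}$ on $B(\bar x,\rho)$. It follows that

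$$|p_0(x)-p_0(\bar x)|\le C\rho^{m-1}|x-\bar x|\quad\text{on }\bar\Omega\cap B(\bar x,\rho).$$

So $\rho^m/2\le|p_0|\le2\rho^m$ on $\bar\Omega\cap B(\bar x,c\rho)$, with $c$ independent of $\hat x$. This ball does not meet $\partial\Omega$ and therefore lies in $\Omega$. For $\alpha=8\rho^m$, Lemma 8 gives $e(\alpha)\ge c\alpha^{(2+n/2)/m}$. These values of $\alpha$ tend to zero as $\hat x\to x_0$. □

**Theorem 10.** *Let $z\in L^\infty(\Omega)$. If $K=\emptyset$, then $d^*=2$. If $K\ne\emptyset$, then $d^*\le1+n/4$.*

*Proof.* The first claim follows from Theorems 2 and 7. For the second, we may assume $d^*>1$. Apply Lemma 9 with $j=1$ and let $\theta\to1$. □

### 3.3 Necessity of Assumption 5

We begin with the interior points. It is classical that the type of a critical point governs the volume between nearby level sets, see [1]. Here we also need to know whether the contributions of the two signs of $p_0$ cancel.

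**Lemma 11.** *Let $n=2$, $z\in C^\infty(\bar\Omega)$ and $d^*>1$. Then $D^2p_0\ne0$ at every point of $K$, and $\det D^2p_0<0$ on $K\cap\Omega$.*

*Proof.* The first claim follows from Lemma 9 with $j=2$ and $\theta=1$. Suppose that the second fails at a point, say $0$. We may assume that $D^2p_0(0)$ is positive semidefinite.

If it is definite, then $0<p_0\le C|x|^2$ in a punctured neighborhood of $0$. With a fixed cut-off function $\psi$, (16) gives $e(\alpha)\ge c\alpha$, a contradiction.

Otherwise, choose Cartesian coordinates $(\sigma,t)$ with $D^2p_0(0)=\operatorname{diag}(0,2a)$, $a>0$. The equation $\partial_tp_0=0$ defines a curve $t=t_*(\sigma)=O(\sigma^2)$. Near $0$, we can write

$$p_0(\sigma,t)=h(\sigma)+A(\sigma,t)(t-t_*(\sigma))^2,\tag{17}$$

with $A$ continuous and $A(0,0)=a$. Since $h(\sigma)=p_0(\sigma,0)+O(\sigma^4)$, there is $b\in\mathbb R$ such that $h(\sigma)=b\sigma^3+O(|\sigma|^{3+\theta})$ for all $\theta<1$.

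*Case $b=0$.* Fix $m\in(3,4)$, and let $\ell:=\alpha^{1/m}$ and $\psi:=\zeta(\cdot/\ell)$. On the support of $\psi$, we have $h=o(\alpha)$ and $|t_*|+\sqrt\alpha=o(\ell)$. By (17), the first integral in (16) is at least $c\ell\sqrt\alpha$, and the second is $o(\ell\sqrt\alpha)$. Since $\|\Delta\psi\|=C/\ell$, we obtain $e(\alpha)\ge c\alpha^{1/2+2/m}$. Letting $m\to4$ gives $d^*\le1$, a contradiction.

*Case $b\ne0$.* Let $\psi:=\zeta(\cdot/\rho)$ with $\rho$ small and fixed. By strict convexity in $t$, the zeros of $p_0$ in its support form a null set. In the integral $(\psi,u_0-u_\alpha)$, we substitute

$$\sigma=\alpha^{1/3}\Sigma,\qquad t=t_*(\sigma)+\alpha^{1/2}T.$$

By (3), (17) and $\eta_\alpha\to0$, the integrand converges a.e. to $\gamma(aT^2+b\Sigma^3)$. It is bounded by $2$ and vanishes unless $|p_0|\le2\alpha$.

For $|\Sigma|\le R$, this condition confines $T$ to a bounded set. For $|\Sigma|\ge R$ with $R$ large, we have $|h|\ge\frac12|b||\Sigma|^3\alpha\ge4\alpha$. Then $|p_0|\le2\alpha$ forces $h<0$ and $|\partial_tp_0|\ge c|t-t_*|\ge c|h|^{1/2}$. So the admissible $T$ form a set of measure at most $C|\Sigma|^{-3/2}$, and the region $|\Sigma|\ge R$ contributes $O(R^{-1/2})$, uniformly in $\alpha$. Consequently,

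$$\alpha^{-5/6}(\psi,u_0-u_\alpha)\to a^{-1/2}|b|^{-1/3}\iint_{\mathbb R^2}\gamma(T^2+\Sigma^3)\,dT\,d\Sigma.$$

The image of Lebesgue measure under $v=T^2+\Sigma^3$ has the density

$$\int_{\{\Sigma^3<v\}}(v-\Sigma^3)^{-1/2}\,d\Sigma=C_\pm|v|^{-1/6}\qquad\text{for }\pm v>0.$$

Taking $v=\pm1$ and $\Sigma=\pm1-r$, we find

$$C_\pm=\int_0^\infty(r^3\mp3r^2+3r)^{-1/2}\,dr.$$

Both constants are finite, and $C_+>C_-$. The double integral thus equals $(C_+-C_-)\int_0^1(1-v)v^{-1/6}\,dv>0$. As $(\psi,u_0-u_\alpha)\le\|\Delta\psi\|e(\alpha)$, we get $e(\alpha)\ge c\alpha^{5/6}$, again a contradiction. □

We can now characterize all exponents above $1$ for smooth targets in the plane.

**Theorem 12.** *Let $n=2$ and $z\in C^\infty(\bar\Omega)$. Then $d^*>1$ if and only if Assumption 5 holds. In this case, $K$ is finite, all orders $k(x)$ are positive integers, and*

$$d^*=\begin{cases}2&\text{if }K=\emptyset,\\[2pt] 1+\dfrac1{2k},\quad k=\max\limits_{x\in K}k(x),&\text{if }K\ne\emptyset.\end{cases}$$

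*Proof.* By Theorem 10, we may assume $K\neq\emptyset$. In view of Theorem 6 and Lemma 11, it remains to show that $d^*>1$ implies

$$d^*\le1+\frac1{2k(x_0)}\quad\text{for all }x_0\in K,$$

with $1/\infty=0$. In particular, this excludes $k(x_0)=\infty$. If $k(x_0)=1$, the inequality is contained in Theorem 10.

Let $k(x_0)>1$. Then $x_0\in\partial\Omega$, and by Lemma 11 we may assume (9), in the coordinates of Section 2.2. Fix $\lambda\in(1,k(x_0))$ and put

$$\ell:=\alpha^{1/(2\lambda)},\qquad\psi:=t\,\zeta(\sigma/\ell,t/\ell)\in V.$$

We have $|\Delta\psi|\le C/\ell$, and the support of $\psi$ has measure $O(\ell^2)$. Hence $\|\Delta\psi\|\le C$. Moreover, $\sqrt\alpha=o(\ell)$, and $g=o(\sqrt\alpha)$ uniformly for $|\sigma|\le\ell$.

By (9), the points of the support with $p_0\le0$ satisfy $t=o(\sqrt\alpha)$. So the second integral in (16) is $o(\alpha\ell)$. For a small fixed $c_1>0$, we have $0<p_0\le\alpha/4$ and $\psi=t$ on

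$$\{|\sigma|\le\ell/4,\ c_1\sqrt\alpha\le t\le2c_1\sqrt\alpha\}.$$

So the first integral is at least $c\alpha\ell$. This gives $e(\alpha)\ge c\alpha^{1+1/(2\lambda)}$, and we let $\lambda\to k(x_0)$. □

## 4 Examples attaining the exponents

By (3), examples can be built from their adjoint states. If $p\in V$, $|u|\le1$, and $u=\operatorname{sign}p$ on $\{p\ne0\}$, then the target

$$z:=\mathcal Su-\Delta p\tag{18}$$

leads to $u_0=u$ and $p_0=p$.

### 4.1 Bounded targets

**Theorem 13.** *For every $\Omega$ as in Section 1.1 and every $d\in(1,1+n/4]$, there is $z\in L^\infty(\Omega)$ with $d^*=d$.*

*Proof.* We may assume $0\in\Omega$. Choose $w\in C^\infty(\bar\Omega)$ with $w=0$ on $\partial\Omega$, $\nabla w\neq0$ on $\{w=0\}$, and $w=x_1$ near $0$. To obtain it, take a smooth closed hypersurface in $\Omega$ that agrees with $\{x_1=0\}$ near $0$. Let $w$ be the signed distance near this hypersurface, the distance to $\partial\Omega$ near $\partial\Omega$, and nonzero elsewhere.

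Put $m:=(2+n/2)/d\ge2$ and $p:=w|x|^{m-1}\in W^{2,\infty}(\Omega)$. With $u=\operatorname{sign}p$, the target (18) is bounded and $K=\{0\}$.

We estimate the supremum in (5) after splitting $\varphi$ with a cut-off function. By (8), the part vanishing near $0$ contributes $O(\alpha^2)$. So let $\varphi$ be supported in a small ball around $0$, and let $\|\varphi\|_{H^2}\le1$. Write $x=(x_1,x')$ and $N(x'):=\sup_{x_1}|\partial_1\varphi(x_1,x')|$. Then

$$\int N^s\,dx'\le s\int|\partial_1\varphi|^{s-1}|\partial_1^2\varphi|\le s\|\partial_1\varphi\|_{L^{2s-2}}^{s-1}\|\partial_1^2\varphi\|\le C,$$

where $s=4$ if $n=3$, and $s\in[2,\infty)$ is arbitrary if $n=2$.

Let $\rho:=\alpha^{1/m}$. In the small ball, $\gamma(p/\alpha)$ is odd in $x_1$ and vanishes unless $|x_1|\le\rho\min\{1,(\rho/|x'|)^{m-1}\}$. Using $|\varphi(x_1,x')-\varphi(-x_1,x')|\le2|x_1|N(x')$ and Hölder's inequality, we get

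$$|\Lambda_\alpha(\varphi)|\le\rho^2\int N(x')\min\{1,(\rho/|x'|)^{2m-2}\}\,dx'\le C\rho^{2+(n-1)(1-1/s)}.$$

Here we used $(2m-2)\frac s{s-1}>n-1$. The last exponent equals $2+n/2$ if $n=3$, and tends to $2+n/2$ as $s\to\infty$ if $n=2$. Hence $d^*\ge d>1$.

Conversely, $0<p\le(3r)^m$ on the ball of radius $r$ centered at $(2r,0,\dots,0)$. Lemma 8 with $\alpha=4(3r)^m$ gives $e(\alpha)\ge c\alpha^d$. □

Thus the gap $(1+n/4,2)$ in Theorem 10 cannot be enlarged, and Theorem 12 does not extend to bounded targets.

### 4.2 Polynomial targets

If a smooth function $p$ changes sign, then (18) does not give a smooth target. We therefore determine the switching curve and the target together, by a fixed point argument.

**Theorem 14.** *Let $\Omega$ be the unit disc. For every $d\in\{2\}\cup\{1+\frac1{2k}:k=1,2,\dots\}$, there is a polynomial $z$ with $d^*=d$.*

*Proof.* Let $\phi:=(1-|x|^2)/2$ and $t:=1-|x|$, so that $\mathcal S1=\phi/2$ and $\partial_\nu\phi=1$. For $d=2$, take $z=1+\mathcal S1$ as in Section 2.1.

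Now fix $k\ge1$. For small $\delta>0$, consider the convex, weakly compact set

$$\mathcal V:=\{v\in L^2(\Omega):\ 0\le v\le2,\ v\text{ is even in }x_1,\ v=0\text{ on }\{t>4\delta|x_2|^k\}\}.$$

Lemma 3 applies to $v\in\mathcal V$ with $x_0=(1,0)$, $\lambda=k$ and $\tau=k+\frac12$. We substitute $\sigma=\arcsin x_2$ on the right half of the circle and use the symmetry on the left half. This gives a polynomial $P_v$ of degree less than $k$, with coefficients bounded by $C\delta^2$, such that

$$|\partial_\nu\mathcal S^2v-P_v(x_2)|\le C\delta^2|x_2|^k\quad\text{on }\partial\Omega.\tag{19}$$

The inequality (19) determines $P_v$ uniquely. Define

$$Q_v:=\phi\,\big(\phi+\delta x_2^k-P_v(x_2)\big),\qquad p_v:=Q_v+\mathcal S^2v,\qquad\mathcal Tv:=2\chi_{\{p_v<0\}}.$$

We show that $\mathcal T$ maps $\mathcal V$ into itself. Since $\|\mathcal S^2v\|_{C^2(\bar\Omega)}\le C\|v\|\le C\sqrt\delta$, we have $p_v\to\phi^2$ in $C^2(\bar\Omega)$ as $\delta\to0$, uniformly in $v$. Also, $\partial_t^2(\phi^2)=2$ on $\partial\Omega$. Together with (19), this gives $t_0>0$ such that, for small $\delta$ and all $v\in\mathcal V$,

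$$p_v>0\ \text{ for }t\ge t_0,\qquad\partial_t^2p_v\ge1\ \text{ for }t\le t_0,\qquad|\partial_\nu p_v-\delta x_2^k|\le\tfrac\delta2|x_2|^k\ \text{ on }\partial\Omega.\tag{20}$$

Consider the radius with polar angle $\sigma$. By (20), $p_v\le0$ is possible there only if $t\le3\delta|\sin\sigma|^k$. As $x_2=(1-t)\sin\sigma$, this implies $t\le4\delta|x_2|^k$ for small $\delta$. Since $p_v$ is even in $x_1$, we obtain $\mathcal Tv\in\mathcal V$. By strict convexity, each radius contains at most one interior zero of $p_v$, and this zero is simple. In particular, $|\{p_v=0\}|=0$.

Fix such a $\delta$, and let $v_i\rightharpoonup v$ in $\mathcal V$. Then $\mathcal S^2v_i\to\mathcal S^2v$ in $C^1(\bar\Omega)$. Every accumulation point of the bounded sequence $(P_{v_i})$ satisfies (19), so $P_{v_i}\to P_v$. Hence $p_{v_i}\to p_v$ uniformly, and $\mathcal Tv_i\to\mathcal Tv$ in $L^2(\Omega)$. Thus $\mathcal T$ is continuous and compact. By Schauder's theorem, it has a fixed point $v$.

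The function $u:=1-v$ equals $\operatorname{sign}p_v$ a.e., and (18) becomes

$$z=\mathcal S1-\mathcal Sv-\Delta Q_v+\mathcal Sv=\phi/2-\Delta Q_v.$$

This is a polynomial, and its adjoint state is $p_0=p_v$. There are no interior critical zeros. By (20), we have $K=\{(\pm1,0)\}$, and both points have nonzero Hessian and order $k$. Theorem 12 gives $d^*=1+\frac1{2k}$. □
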